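# Adversarial Training of Likelihood Models Attains Optimal Certified Robustness up to O(log d) Nats

Claude

*Autonomous unpublished manuscript*

## Abstract

Small input perturbations can destroy the likelihood scores of flow-based generative models. For linear flows the worst perturbation can be computed exactly. For non-linear models the attack problem is non-concave, so it is unclear whether adversarial training with a local attack gives real robustness. We study Euclidean perturbations of any radius, for arbitrary distributions on a convex body in $\mathbb R^d$.

First, we prove that every density can be replaced by a mixture whose robustness is certified by $\lceil\sqrt d\rceil$ concave maximizations. At every input, the certificate loses only $O(\log d)$ nats against the true worst-case log-likelihood of the original density. This order is optimal for such certificates.

Next, we show that adversarial training finds a near-optimal certified model, provided that each refit matches the density of the adversarial examples up to a constant factor. The procedure takes polynomially many rounds, its attack is a local search with polynomially many likelihood evaluations, and it needs no curvature constraint. Its certified loss is within $O(\log d)$ nats of the true adversarial loss of the best possible density. Finally, we obtain an anomaly detector that is near-optimal against in-distribution and out-of-distribution attacks simultaneously.

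## 1 Introduction

Flow-based generative models provide exact likelihoods, which makes them natural tools for anomaly detection. Pope, Balaji and Feizi (2020) showed that these likelihoods are fragile. A small perturbation can give a natural image a very large negative log-likelihood (NLL), or give uniform noise the NLL of a natural image. They computed the optimal $\ell_2$ attack on a linear flow and analyzed adversarial training for spherical Gaussians. For non-linear flows, they found experimentally that adversarial training resists gradient attacks.

This leaves two questions open. The attack used in training is a local search on a non-concave function, so the trained model may be robust only to that search. Is it robust to every perturbation? If so, how does it compare with the most robust density that exists?

This paper answers both questions for $\ell_2$ perturbations. The starting point is a feature of the linear case: after subtracting a suitable quadratic penalty, the attack problem becomes concave at no loss. We show that this feature is essentially universal. Every model, however irregular, is matched up to $O(\log d)$ nats by a mixture whose components have concave penalized attack problems. NLL is usually reported per dimension, and in that unit the loss is $O(\log d/d)$.

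Next, we show that concavity does not have to be imposed. A likelihood model is refitted to the *distribution of the attack's outputs*. If the attack is run against a suitable moving average of past models, the refit cancels the curvature of the previous model. The attack problem therefore stays concave, up to the fitting error, throughout training.

Our contributions are the following.

- We prove that concave certificates lose only $O(\log d)$ nats against any density, at every input, and that this order is necessary (Theorem 3.1). This result is unconditional.
- We give an adversarial training procedure with a local attack whose certified loss is near the global optimum, for every data distribution (Theorem 3.2). Its only hypothesis is pointwise accuracy of the fits. One run can serve a whole range of radii.
- We derive a detector that is near-optimal against both attacks of Pope et al. (Theorem 4.1).

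## 2 Background

### 2.1 Likelihood models

The input space $\Omega\subset\mathbb R^d$ is compact and convex, with volume $|\Omega|>0$ and diameter $D$. The main example is the pixel cube. The data distribution $P$ is any Borel probability measure on $\Omega$, possibly singular. Norms are Euclidean and logarithms are natural.

A *model* is a Borel function $p:\Omega\to[0,\infty)$ with $\int_\Omega p\le1$. The restriction of a flow's density to $\Omega$ is one example. We use flows only through their ability to fit samples and evaluate likelihoods.

### 2.2 Adversarial attacks and certificates

Let $B_\epsilon(x)=\{y\in\Omega:\|y-x\|\le\epsilon\}$. The adversarial NLL and its best possible mean are
$$
L_\epsilon(p,x)=\sup_{y\in B_\epsilon(x)}-\log p(y),\qquad 
\mathrm{OPT}_\epsilon(P)=\inf_p\ \mathbb E_P\,L_\epsilon(p,X).
$$
The infimum runs over all models. The function $L_\epsilon(p,\cdot)$ is universally measurable. It is bounded below, because $L_\epsilon(p,x)\ge\log|B_\epsilon(x)|$.

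Consider positive continuous models $e^{-U_1},\dots,e^{-U_m}$ and penalties $\lambda_1,\dots,\lambda_m>0$. Define
$$
c_{j,\epsilon}(x)=\max_{y\in\Omega}\Big[U_j(y)-\frac{\lambda_j}{2}\big(\|y-x\|^2-\epsilon^2\big)\Big],\qquad
C_\epsilon(x)=-\log\frac1m\sum_{j=1}^m e^{-c_{j,\epsilon}(x)}. \tag{1}
$$
On $B_\epsilon(x)$ we have $U_j\le c_{j,\epsilon}(x)$. Hence $C_\epsilon$ is a *certificate*:
$$
L_\epsilon(q,x)\le C_\epsilon(x)\qquad\text{for every model } q\ge\frac1m\sum_j e^{-U_j}. \tag{2}
$$

The closest earlier work on such bounds is by Sinha et al. (2018). They observed that the penalized problem is concave once the penalty exceeds the smoothness constant of the loss, and used this for training and certification. That condition limits their guarantees to small or moderate radii. For likelihoods, our results remove this limit and compare the certificate with the optimum of the original, hard-constrained problem.

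Noisy penalized attacks appear in Sinkhorn distributionally robust optimization (Wang et al., 2021; Wang, 2025), where the guarantees concern the regularized objective. Gao et al. (2019) prove convergence of adversarial training for wide networks, with the loss measured against the attack used in training. Salman et al. (2019) report a barrier for layer-wise convex relaxations. Baader et al. (2020) show that a suitable network representation makes interval bounds nearly exact, but do not show that training finds it.

### 2.3 Robustness of generative models

Condessa and Kolter (2020) certify a lower bound on the likelihood of a variational auto-encoder by interval propagation. They do not compare it with $\mathrm{OPT}_\epsilon$, and they leave open the defense against attacks that raise the likelihood of anomalies. Barrett et al. (2022) certify reconstructions of auto-encoders. Bitterwolf et al. (2020) certify low classifier confidence near out-of-distribution inputs. We know of no earlier guarantee that comes within $o(d)$ nats of $\mathrm{OPT}_\epsilon(P)$ for arbitrary $P$ using a tractable attack.

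## 3 Adversarial robustness of general likelihood models

Throughout, set
$$
n=\lceil\sqrt d\,\rceil,\qquad M=\lceil 2d\log(8d)\rceil,\qquad K_d=28\,nM^2 .
$$
Then $\log(nK_d)=3\log d+2\log\log(8d)+O(1)$. All proofs are in the appendix.

### 3.1 Adversarial attacks can be made concave

**Theorem 3.1.** *Let $\epsilon>0$.*

*(a) Let $p$ be any model, and take $m=n$ and $\lambda_j=j^2/\epsilon^2$. There are probability densities $e^{-U_1},\dots,e^{-U_n}$ such that $U_j$ is $\lambda_jD$-Lipschitz, every maximization in (1) is concave, and*
$$
C_\epsilon(x)\le L_\epsilon(p,x)+\log(nK_d)\qquad\text{for every }x\in\Omega .
$$

*(b) Suppose that $\Omega$ contains the Euclidean ball of radius $2\epsilon$ about $x_0$, and let $p$ be uniform on $B_\epsilon(x_0)$. Every certificate of the form (1), with any number of components and any penalties, satisfies*
$$
C_\epsilon(x_0)\ge L_\epsilon(p,x_0)+\log\big(\tfrac23\sqrt d\big).
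$$

The loss in (a) does not depend on $p$, $\epsilon$ or $\Omega$. The proof also shows that the admissible tuples of densities form a convex set, on which $C_\epsilon(x)$ is convex. Up to $O(\log d)$ nats, $\mathrm{OPT}_\epsilon(P)$ is therefore the value of a convex program whose inner problems are all concave.

#### 3.1.1 Special case: linear flows

For a Gaussian $\mathcal N(\mu,\Sigma)$ on $\mathbb R^d$, the penalized problem is concave exactly when $\lambda I\succeq\Sigma^{-1}$. This is the second-order condition in the attack of Pope et al. Theorem 3.1 says that mixtures of components satisfying the non-linear version of this condition are nearly as robust as arbitrary models.

### 3.2 Defense against adversarial attacks

We train one model for each penalty in a grid $\lambda_1<\dots<\lambda_m$. The grid *covers* the radius $\epsilon$ if each interval $[i,i+1]$, $i=1,\dots,n$, contains one of the numbers $\epsilon\sqrt{\lambda_j}$. For $0<\epsilon_0\le D$, two grids are useful.

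- **One radius.** The grid $\lambda_j=j^2/\epsilon_0^2$ with $m=n$ covers $\epsilon_0$.
- **All radii.** The grid $\sqrt{\lambda_j}=(1+1/n)^{j-1}/D$, stopped once $\sqrt{\lambda_m}\ge n/\epsilon_0$, covers every $\epsilon\in[\epsilon_0,D]$. It has $m\le2+2n\log(nD/\epsilon_0)$.

Put $b=d\lambda_m$. For each $\lambda$ in the grid, let
$$
\beta=b/\lambda\ge d,\qquad T=\big\lceil(\beta+1)\log(1+\lambda D^2)\big\rceil .
$$
Start from the uniform density $q_0$ and $U^{(0)}=-\log q_0$. For $t=1,\dots,T$, do the following.

1. **Attack.** Perturb samples $X\sim P$ by the local search below, applied to $U^{(t-1)}$.
2. **Refit.** Fit a model $q_t$ to the perturbed samples.
3. **Average.** Set $U^{(t)}=\dfrac{\beta\,U^{(t-1)}-\log q_t}{\beta+1}$.

The local search against $U$ at $x$ is a noisy ascent on
$$
F(y)=\beta\Big[U(y)-\frac\lambda2\|y-x\|^2\Big].
$$
It starts at $y=x$. Each step draws $\xi\sim\mathcal N(y,hI)$ and moves to a point $y'\in\Omega$ with density proportional to $\exp\big(F(y')-\|y'-\xi\|^2/2h\big)$. This is the proximal sampler of Lee et al. (2021), a discretization of Langevin dynamics. Lemma A.6 gives the step size, the number of steps and an implementation by rejection sampling.

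At the end, $U^{(T)}=-\sum_{t=0}^Ta_t\log q_t$ for positive weights $a_t$ that sum to one. For the penalty $\lambda_j$, write $U_j=U^{(T)}$ and $\bar q_j=\sum_ta_tq_t$. The output is
$$
\bar q=\frac1m\sum_j\bar q_j .
$$
It is a mixture of the fitted models, so it retains exact likelihoods and sampling. The AM–GM inequality gives $\bar q_j\ge e^{-U_j}$, so (2) applies to $\bar q$.

Our only hypothesis concerns the refit. Let $\eta\ge0$ be known.

> **(F)** Each $q_t$ is a continuous model with $e^{-\eta}\le q_t/\widehat Q_t\le e^{\eta}$ on $\Omega$, where $\widehat Q_t$ is the actual density of the attack's output in round $t$.

Unrestricted maximum likelihood at the population level satisfies (F) with $\eta=0$. Accuracy in Kullback–Leibler divergence alone would not suffice. A fit with arbitrarily small divergence can vanish on a finite $\epsilon$-net, and then its adversarial NLL is infinite everywhere.

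**Theorem 3.2.** *Let $P$ be any distribution on $\Omega$, assume (F), and put $\Lambda=e^{\eta+2}mK_d$.*

*(a) **Optimality.** For every covered radius $\epsilon$ and every model $p$,*
$$
\mathbb E_P\exp\big(C_\epsilon(X)-L_\epsilon(p,X)\big)\le\Lambda. \tag{3}
$$
*In particular,*
$$
\mathrm{OPT}_\epsilon(P)\le\mathbb E_PL_\epsilon(\bar q,X)\le\mathbb E_PC_\epsilon(X)\le\mathrm{OPT}_\epsilon(P)+\log\Lambda .
$$

*(b) **Efficiency.** For either grid above, the number of rounds and the expected number of likelihood evaluations per attack are polynomial in $d$, $D/\epsilon_0$ and $e^\eta$. The one-radius grid uses $O\big(d^2\log(2dD/\epsilon_0)\big)$ rounds in total.*

*(c) **Certification.** Let $x\in\Omega$ and $\delta\in(0,1)$. Run the local search once against each $U_j$ and use its output in place of the maximizer in (1). With probability at least $1-\delta$, the resulting values $\widehat C_\epsilon(x)$ satisfy, for all $\epsilon$,*
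$$
0\le C_\epsilon(x)-\widehat C_\epsilon(x)\le2+\frac{6\eta+8+2\log(m/\delta)}{d}.
$$

Inequality (3) also compares models sample by sample. By Markov's inequality, a competitor beats the certificate by more than $\log(\Lambda/\delta)$ on at most a $\delta$ fraction of the data. Taking $p=\bar q$ shows that the certificate is nearly tight for the trained model itself.

For a sense of scale, take $\Omega=[0,255]^{3072}$, the all-radii grid with $\epsilon_0=1$, and $\eta\le3$. Then $\log\Lambda$ is below $0.02$ bits per dimension.

#### 3.2.1 Why the procedure works

The attack samples from a density proportional to $e^{\beta U(y)-b\|y-x\|^2/2}$. After averaging over $x$, the adversarial examples have density $e^{\beta U}$ times a Gaussian mixture. Their NLL thus contains the term $-\beta U$, which cancels the term $\beta U$ in the moving average. What remains is the NLL of the Gaussian mixture divided by $\beta+1$. Its Hessian is at most $\frac{b}{\beta+1}I\prec\lambda I$, whatever $U$ and $P$ are.

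The harder step is to compare the penalized solutions with the hard-constrained optimum. Each penalized solution divides the volume of $\Omega$ among the data points. Any competitor must spread its mass over the volume that a point receives within distance $\epsilon$. The difficulty is that a point may receive its volume at the wrong distance.

We show that Minkowski combinations of the divisions for two penalties are again valid divisions. For a given point, we take two neighboring penalties whose distances lie on either side of $\epsilon$ and interpolate between them. Only polynomially many combinations are needed, which gives the logarithmic loss.

#### 3.2.2 Trade-off between robustness and accuracy

Pope et al. proposed hybrid training to keep the clean NLL and the adversarial NLL small together. Mixing in a clean model achieves this with a guarantee.

**Corollary 3.3.** *In the setting of Theorem 3.2, let $p_0$ be any model and put $q^{\rm hyb}=(p_0+\bar q)/2$. Then $-\log q^{\rm hyb}\le-\log p_0+\log2$ everywhere. For every test distribution $P'$ and every covered $\epsilon$,*
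$$
\mathbb E_{P'}L_\epsilon(q^{\rm hyb},X)\le\mathrm{OPT}_\epsilon(P')+\log(2\Lambda)+\mathrm{KL}(P'\|P).
$$

In particular, one can fit a clean density $p_0$ to real data from $P'$ and run the procedure on synthetic samples from $P=p_0$. The excess adversarial loss is then at most the excess clean loss of $p_0$ plus $\log(2\Lambda)$, with no additional real data.

## 4 Defense against out-of-distribution attacks

The second attack of Pope et al. perturbs uniform noise until it is accepted as normal. A detector is a closed acceptance region $R\subset\Omega$. Its error rates under the two attacks are
$$
\mathrm{miss}(R)=P\big(B_\epsilon(X)\not\subset R\big),\qquad
\mathrm{fool}(R)=\frac{|\{u\in\Omega:B_\epsilon(u)\cap R\ne\emptyset\}|}{|\Omega|}.
$$
We score an input by attacking it with doubled penalties:
$$
s_j(z)=\max_{y\in\Omega}\big[U_j(y)-\lambda_j(\|y-z\|^2-\epsilon^2)\big],\qquad 
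S(z)=-\log\frac1m\sum_je^{-s_j(z)} .
$$
The local search computes $S$ to the accuracy stated in Theorem 3.2(c).

**Theorem 4.1.** *In the setting of Theorem 3.2, suppose that the grid covers $2\epsilon$. For every non-empty detector $R$ and every $\delta\in(0,1)$, there is a threshold $\theta$ such that $\widehat R=\{S\le\theta\}$ satisfies*
$$
\mathrm{miss}(\widehat R)\le\mathrm{miss}(R)+\delta,\qquad 
\mathrm{fool}(\widehat R)\le\frac{\Lambda}{\delta}\,\mathrm{fool}(R).
$$

Take the one-radius grid and fix $\eta$ and $\delta$. If some detector is fooled by only an $e^{-cd}$ fraction of noise inputs, thresholding $S$ attains the same exponent $c$.

## 5 Conclusion

For likelihood models under Euclidean attacks, concave certificates cost only logarithmically many nats, and adversarial training with a local attack attains this bound. Near-optimal robustness thereby reduces to accurate density estimation.

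The results have three limitations. Theorem 3.1 does not bound the network size of the components. Theorem 3.2 does not bound the cost of meeting (F), which can be exponential for unstructured data, and its polynomials are large. Finally, the proofs use Euclidean geometry, so the corresponding question for $\ell_\infty$ attacks remains open.

## A Appendix

### A.1 Preliminaries

We use three classical results. The first two can be found in Brascamp and Lieb (1976), and the third in Sion (1958).

- **Prékopa–Leindler inequality.** Let $0<s<1$, and let $u,u',w\ge0$ be measurable on $\mathbb R^d$. If $w(sy+(1-s)y')\ge u(y)^su'(y')^{1-s}$ for all $y,y'$, then $\int w\ge(\int u)^s(\int u')^{1-s}$.
- **Brascamp–Lieb inequality.** If a probability density on a convex set has an $\alpha$-strongly concave logarithm, then every $1$-Lipschitz function has variance at most $1/\alpha$.
- **Minimax theorem.** For a continuous convex–concave function on a product of compact convex sets, the minimum and the maximum can be exchanged.

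The next lemma is standard; compare Kalai and Vempala (2006).

**Lemma A.1.** *Let $F$ be continuous and concave on $\Omega$, let $Y$ have density proportional to $e^F$, and put $G=\max F-F$. Then $\mathbb Ee^{G(Y)/2}\le2^d$ and $\mathbb EG(Y)\le d$.*

**Proof.** Let $G(y^*)=0$ and $0<t<1$. The map $y\mapsto y^*+t(y-y^*)$ sends $\Omega$ into itself, and $G(y^*+t(y-y^*))\le tG(y)$. Hence $\int e^{-G}\ge t^d\int e^{-tG}$, that is, $\mathbb Ee^{(1-t)G(Y)}\le t^{-d}$. Take $t=1/2$ for the first claim. For the second, apply Jensen's inequality and let $t\to1$. ∎

Fix a penalty $\lambda$, with $\beta=b/\lambda$. For continuous $U$ on $\Omega$, define the ideal attack and its output density by
$$
\pi_U(y\mid x)=\frac{e^{\beta U(y)-b\|y-x\|^2/2}}{Z_U(x)},\qquad Q_U(y)=\int\pi_U(y\mid x)\,P(dx),
$$
where $Z_U(x)$ normalizes over $y\in\Omega$. One ideal round of training is
$$
\mathcal TU(y)=\frac{\beta U(y)-\log Q_U(y)}{\beta+1}
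=-\frac1{\beta+1}\log\int\frac{e^{-b\|y-x\|^2/2}}{Z_U(x)}\,P(dx). \tag{4}
$$
This is the scaling iteration for an entropic Wasserstein proximal step (Peyré, 2015). The contraction argument below is that of Chizat et al. (2018), and the derivative formulas are the usual ones for Gaussian mixtures.

**Lemma A.2.** *For every continuous $U$, the function $H=\mathcal TU$ is smooth and satisfies*
$$
\|\nabla H\|\le\lambda D,\qquad\nabla^2H\preceq\frac{b}{\beta+1}I\qquad\text{on }\Omega. \tag{5}
$$
*The map $\mathcal T$ contracts the supremum norm by the factor $\beta/(\beta+1)$. Its fixed point $U^*$ satisfies $Q_{U^*}=e^{-U^*}$ and $\|U^*-\log|\Omega|\|_\infty\le\lambda D^2$.*

**Proof.** Let $X_y$ have law proportional to the measure integrated in (4). Then
$$
\nabla H(y)=\frac b{\beta+1}(y-\mathbb EX_y),\qquad
\nabla^2H(y)=\frac{bI-b^2\,\mathrm{Cov}(X_y)}{\beta+1}.
$$
Since $\mathbb EX_y\in\Omega$, this gives (5).

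If $\|U-U'\|_\infty\le c$, then $|\log Z_U-\log Z_{U'}|\le\beta c$. By (4), $\|\mathcal TU-\mathcal TU'\|_\infty\le\beta c/(\beta+1)$. Banach's theorem gives a fixed point, and (4) shows that $Q_{U^*}=e^{-U^*}$. This continuous probability density equals $1/|\Omega|$ somewhere, so the last claim follows from (5). ∎

### A.2 Optimality of the fixed points

The following proposition underlies both main theorems. Let $U_j^*$ be the fixed point for $\lambda_j$, and define $c^*_{j,\epsilon}$ by (1) with $U_j^*$ in place of $U_j$.

**Proposition A.3.** *If the grid covers $\epsilon$, then for every model $p$,*
$$
\mathbb E_P\exp\Big(\min_jc^*_{j,\epsilon}(X)-L_\epsilon(p,X)\Big)\le K_d .
$$

The form of this statement follows the competitive optimality of Bell and Cover (1980).

Rescale so that $\epsilon=1$; this shifts $c^*_{j,\epsilon}$ and $L_\epsilon$ by the same constant. Keep one penalty for each interval in the definition of covering, with repetitions allowed. Relabel them so that
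$$
\sqrt{\lambda_i}\in[i,i+1],\qquad i=1,\dots,n .
$$
The number $b$ is not redefined. We have $n^2\le2d$ and $(n+1)^2\le M$. Write
$$
v(x)=e^{-L_1(p,x)}=\inf_{B_1(x)}p .
$$

Call a Borel function $W:\Omega\times\Omega\to[0,\infty)$ an *allocation* if $\int W(x,z)\,P(dx)\le1$ for every $z$. Since $v(x)\le p(z)$ for $z\in B_1(x)$, every allocation satisfies
$$
\mathbb E_P\Big[v(X)\int_{B_1(X)}W(X,z)\,dz\Big]\le\int_\Omega p(z)\int W(x,z)\,P(dx)\,dz\le1. \tag{6}
$$

The basic allocations are $f_i(x,y)=\pi_{U_i^*}(y\mid x)/Q_{U_i^*}(y)$. They have the form
$$
f_i(x,y)=\exp\big(b\langle x,y\rangle-\psi_i(x)-\phi_i(y)\big), \tag{7}
$$
where
$$
\psi_i(x)=\tfrac b2\|x\|^2+\log Z_{U_i^*}(x),\qquad
\phi_i(y)=\log\int e^{b\langle x,y\rangle-\psi_i(x)}P(dx).
$$
The function $\phi_i$ is smooth and convex on $\mathbb R^d$. Formula (7) extends $f_i$ to all $y\in\mathbb R^d$, with $\int f_i(x,y)\,P(dx)=1$. It is essential that $b$ is the same for every $i$. Put
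$$
V_i(x,r)=\int_{B_r(x)}f_i(x,y)\,dy .
$$

The next two lemmas produce further allocations. The first adapts Kneser's (1951) contraction toward nearest points. The second is a smoothed form of displacement interpolation with a common base (McCann, 1997; Ambrosio et al., 2005).

**Lemma A.4 (contraction).** *For every $i$ and every $r\ge1$, we have $\mathbb E_P[v(X)V_i(X,r)]\le r^d$.*

**Proof.** Let $W(x,z)=f_i(x,x+r(z-x))$ if $x+r(z-x)\in\Omega$, and let $W(x,z)=0$ otherwise. Convexity of $\Omega$ and a change of variables give
$$
\int_{B_1(x)}W(x,z)\,dz=r^{-d}V_i(x,r).
$$
By (6), it suffices to show that $W$ is an allocation.

Fix $z$. Let $y_0$ minimize $(r-1)\phi_i(y)+\frac b2\|y-rz\|^2$ over $\mathbb R^d$, and put $\bar x=\nabla\phi_i(y_0)/b$. Stationarity gives $y_0=rz-(r-1)\bar x$. For $y=x+r(z-x)$ we therefore have $y-y_0=-(r-1)(x-\bar x)$. By convexity of $\phi_i$,
$$
f_i(x,y)\le f_i(x,y_0)\,e^{b\langle x-\bar x,\,y-y_0\rangle}\le f_i(x,y_0).
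$$
The point $y_0$ does not depend on $x$, so the right side has $P$-integral one. ∎

**Lemma A.5 (interpolation).** *For $i<n$ and $s\in[0,1)$, there is an allocation $W_{i,s}$ such that*
$$
\int_{B_1(x)}W_{i,s}(x,z)\,dz\ge V_i(x,r)^s\,V_{i+1}(x,r')^{1-s}
$$
*for all $x\in\Omega$ and all $r,r'>0$ with $sr+(1-s)r'\le1$.*

**Proof.** For $s=0$ take $f_{i+1}$. For $s>0$ define
$$
W_{i,s}(x,z)=\max\big\{f_i(x,y)^sf_{i+1}(x,y')^{1-s}:\ y,y'\in\Omega,\ sy+(1-s)y'=z\big\}.
$$
This function is upper semicontinuous, hence Borel. By (7), the logarithm of the product is
$$
b\langle x,z\rangle-s\psi_i(x)-(1-s)\psi_{i+1}(x)-\big[s\phi_i(y)+(1-s)\phi_{i+1}(y')\big].
$$
So a maximizing pair $(y_z,y_z')$ can be chosen independently of $x$. Hölder's inequality gives
$$
\int W_{i,s}(x,z)\,P(dx)\le\Big(\int f_i(x,y_z)P(dx)\Big)^s\Big(\int f_{i+1}(x,y'_z)P(dx)\Big)^{1-s}=1 .
$$
Finally, $sB_r(x)+(1-s)B_{r'}(x)\subset B_1(x)$. Apply the Prékopa–Leindler inequality to $f_i(x,\cdot)$, $f_{i+1}(x,\cdot)$ and $W_{i,s}(x,\cdot)$, restricted to $B_r(x)$, $B_{r'}(x)$ and $B_1(x)$ respectively. ∎

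**Proof of Proposition A.3.** Let $k_i(r)=e^{-\lambda_i(r^2-1)/2}$.

*Step 1: from certificates to volumes.* Fix $x$ and let $\Phi(y)=U_i^*(y)+\log k_i(\|y-x\|)$. This function is concave by (5), and its maximum is $c^*_{i,1}(x)$. The density $\pi_{U_i^*}(\cdot\mid x)$ is proportional to $e^{\beta\Phi}$ with $\beta\ge d$. For $Y$ drawn from it, Lemma A.1 gives $\mathbb E\Phi(Y)\ge c^*_{i,1}(x)-1$. Using Jensen's inequality and $Q_{U_i^*}=e^{-U_i^*}$, we obtain
$$
e^{c^*_{i,1}(x)-1}\le\mathbb Ee^{\Phi(Y)}=\int_\Omega f_i(x,y)\,k_i(\|y-x\|)\,dy=\int_0^\infty\lambda_ir\,k_i(r)V_i(x,r)\,dr .
$$

Let $\rho_i=\sqrt{M/\lambda_i}$ for $i<n$, and let $\rho_n=1$. Then $\rho_i\ge1$ and $\lambda_i\rho_i^2\le M$ for all $i$. Put
$$
\mu(x)=\min_i\ \max_{0\le r\le\rho_i}k_i(r)V_i(x,r).
$$
Take an index attaining this minimum and split its integral at $\rho_i$. This gives
$$
e^{\min_ic^*_{i,1}(x)-1}\le\frac M2\,\mu(x)+\sum_{i=1}^n\int_{\rho_i}^\infty\lambda_ir\,k_i(r)V_i(x,r)\,dr. \tag{8}
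$$

*Step 2: the tails.* Multiply the $i$-th tail in (8) by $v(x)$ and integrate against $P$. By Lemma A.4, the result is at most
$$
I_i=\int_{\rho_i}^\infty\lambda_ir^{d+1}k_i(r)\,dr .
$$
For $i<n$ we have $1\le\lambda_i\le2d$. Substitute $u=\lambda_ir^2/2$ and use $(2u)^{d/2}e^{-u/2}\le(2d/e)^{d/2}$ to get
$$
I_i\le e^d\int_{M/2}^\infty(2u)^{d/2}e^{-u}\,du\le2(2ed)^{d/2}e^{-M/4}\le2 .
$$
For $i=n$ we have $\lambda_n\ge d$. Substitute $u=\lambda_n(r^2-1)/2$ and put $a=d/2$. Stirling's bound gives
$$
I_n\le\int_0^\infty(1+u/a)^ae^{-u}\,du\le e^aa^{-a}\,\Gamma(a+1)\le\sqrt{2\pi a}\;e^{1/(12a)}\le3n .
$$
Thus $\sum_iI_i\le5n$.

*Step 3: the main term.* We claim that, for every $x$,
$$
\mu(x)\le e^3\Big[V_1(x,1)+\sum_{i<n}\ \sum_{l=0}^{M-1}\int_{B_1(x)}W_{i,\,l/M}(x,z)\,dz\Big]. \tag{9}
$$
Let $r_i\in(0,\rho_i]$ attain the $i$-th maximum in the definition of $\mu(x)$. If $r_1\le1$, then $\mu(x)\le e^{\lambda_1/2}V_1(x,1)\le e^2V_1(x,1)$, and (9) holds.

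Otherwise, since $r_n\le1$, there is an $i<n$ with $r_i>1\ge r_{i+1}$. Write $r,r',\lambda,\lambda'$ for $r_i,r_{i+1},\lambda_i,\lambda_{i+1}$. For every $s\in[0,1]$,
$$
\mu(x)\le e^{\ell(s)}\,V_i(x,r)^s\,V_{i+1}(x,r')^{1-s},
$$
where
$$
\ell(s)=\tfrac12\big[s\lambda(1-r^2)+(1-s)\lambda'(1-r'^2)\big].
$$
Choose $s_0\in[0,1)$ with $s_0r+(1-s_0)r'=1$. The inequalities $\lambda r^2\ge2\sqrt{\lambda\lambda'}\,r-\lambda'$ and $\lambda'r'^2\ge2\sqrt{\lambda\lambda'}\,r'-\lambda$ give
$$
\ell(s_0)\le\tfrac12\big(\sqrt{\lambda'}-\sqrt\lambda\big)^2\le2 .
$$
The slope of $\ell$ lies in $[-M,0]$, because $\lambda r^2\le M$ and $\lambda'\le M$. Hence $s=\lfloor Ms_0\rfloor/M$ satisfies $\ell(s)\le3$. It also satisfies $sr+(1-s)r'\le1$, so Lemma A.5 proves (9).

*Step 4: conclusion.* The bracket in (9) involves at most $nM$ allocations, none of which depends on the choices made for a particular $x$. By (6), $\mathbb E_P[v\mu]\le e^3nM$. Multiply (8) by $v$ and integrate. Since $M\ge5$,
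$$
\mathbb E_P\big[v(X)\,e^{\min_ic^*_{i,1}(X)}\big]\le e\Big(\frac{e^3}{2}nM^2+5n\Big)\le28\,nM^2 .\qquad∎
$$

### A.3 Proof of Theorem 3.1

**(a)** Let $\mathcal G$ be the set of tuples $g=(g_1,\dots,g_n)$ of positive probability densities on $\Omega$ such that $\log g_j$ is $\lambda_jD$-Lipschitz and $\log g_j(y)+\frac{\lambda_j}2\|y\|^2$ is convex.

Both conditions are preserved under mixtures, the second because sums of log-convex functions are log-convex. So $\mathcal G$ is convex. Each $g_j$ lies between $e^{-\lambda_jD^2}/|\Omega|$ and $e^{\lambda_jD^2}/|\Omega|$. By the Arzelà–Ascoli theorem, $\mathcal G$ is compact in the supremum norm.

For $U_j=-\log g_j$ we have $C_\epsilon(x)=-\log w_g(x)$, where
$$
w_g(x)=\frac1n\sum_j\min_{y\in\Omega}\ g_j(y)\,e^{\lambda_j(\|y-x\|^2-\epsilon^2)/2}.
$$
As a function of $g$, this is positive, continuous and concave. Hence $1/w_g(x)$ and $-\log w_g(x)$ are convex in $g$.

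Let $v(x)=e^{-L_\epsilon(p,x)}$, and let $E\subset\Omega$ be finite and non-empty. For any distribution $P$ on $E$, the fixed points of Lemma A.2 give an element $g\in\mathcal G$. By Proposition A.3, it satisfies $\mathbb E_P[v/w_g]\le nK_d$. The minimax theorem then gives one $g\in\mathcal G$ with $v(x)/w_g(x)\le nK_d$ for all $x\in E$.

Thus the closed sets $\{g\in\mathcal G:v(x)\le nK_d\,w_g(x)\}$, indexed by $x\in\Omega$, have the finite intersection property. By compactness they have a common element, which proves (a).

**(b)** Rescale so that $\epsilon=1$. By (1),
$$
e^{-U_j(y)}\ge e^{-c_{j,1}(x_0)}\,e^{-\lambda_j(\|y-x_0\|^2-1)/2}. \tag{10}
$$
For any $\lambda$, use polar coordinates with $u=\|y-x_0\|^2-1$, and pair $u$ with $-u$ by AM–GM:
$$
\frac1{|B_1(x_0)|}\int_\Omega e^{-\lambda(\|y-x_0\|^2-1)/2}dy
\ \ge\ \frac d2\int_{-1}^1(1+u)^{d/2-1}e^{-\lambda u/2}du
\ \ge\ d\int_0^1(1-u^2)^{d/4-1/2}du .
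$$
The last integrand is at least $(1-u^2)^d\ge1-du^2$. Integrating over $[0,1/\sqrt d]$ bounds the right side below by $\frac23\sqrt d$. Now integrate (10) and average over $j$:
$$
1\ge e^{-C_1(x_0)}\cdot\tfrac23\sqrt d\,|B_1(x_0)| .
$$
Since $L_1(p,x_0)=\log|B_1(x_0)|$, this proves (b). ∎

### A.4 Proof of Theorem 3.2

We first analyze the local search. The spectral gap argument follows Lee et al. (2021) and Chen et al. (2022), combined with the perturbation argument of Holley and Stroock (1987). We need a pointwise conclusion, so we give the details.

**Lemma A.6.** *Let $F$ be continuous on $\Omega$ with $|F-F_0|\le A$, where $F_0$ is $\alpha$-strongly concave and $G$-Lipschitz. Let $\pi\propto e^F$. Run the local search from any point of $\Omega$, with step size and number of steps*
$$
h=\frac1{G^2d},\qquad J=2+\Big\lceil e^{2A}\Big(1+\frac1{\alpha h}\Big)\Big(1+\frac{D^2}h\Big)\Big\rceil .
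$$
*Then:*

1. *Each step can be implemented exactly with at most $1+e^{4+4A}$ evaluations of $F$ in expectation.*
2. *The density of the output $Y$ lies between $\pi/e$ and $e\pi$ on $\Omega$.*
3. *With probability at least $1-\delta$, we have $\max F-F(Y)\le2d+2+6A+2\log(1/\delta)$.*

**Proof.** *Part 1.* Given $\xi$, let $z$ be its projection onto $\Omega$. Propose $y\in\Omega$ with density proportional to $e^{\Psi}$, where
$$
\Psi(y)=-\frac{\|y-\xi\|^2}{2h}+\frac{\|y-z\|^2}{4dh}.
$$
This is a truncated Gaussian that does not involve $F$. On a cube, its coordinates are independent. Accept the proposal with probability
$$
\exp\Big(F(y)-F(z)-\frac{\|y-z\|^2}{4dh}-1-2A\Big).
$$
We have
$$
|F(y)-F(z)|\le G\|y-z\|+2A\le\frac{\|y-z\|^2}{4dh}+1+2A .
$$
So the acceptance probability lies between $\exp\big(-\|y-z\|^2/(2dh)-2-4A\big)$ and $1$, and an accepted point has the required law.

Since $\langle\xi-z,y-z\rangle\le0$ on $\Omega$, we have $\Psi(z)-\Psi(y)\ge\|y-z\|^2/(4h)$. Lemma A.1 applied to the concave function $\Psi$ gives $\mathbb E\|y-z\|^2\le4dh$. By Jensen's inequality, the mean acceptance probability is at least $e^{-4-4A}$.

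*Part 2.* Let $\gamma_h$ be the density of $\mathcal N(0,hI)$, and give $(Y,\xi)$ the joint density $\pi(y)\gamma_h(\xi-y)$. The transition operator of the search is
$$
\mathcal Ku=\mathbb E\big[\mathbb E[u(Y)\mid\xi]\,\big|\,Y\big].
$$
It is self-adjoint and positive semidefinite on $L^2(\pi)$. Its spectral gap is
$$
\omega=\inf_u\ \frac{\inf_w\iint(u(y)-w(\xi))^2e^{F(y)}\gamma_h(\xi-y)\,dy\,d\xi}{\inf_{c\in\mathbb R}\int(u(y)-c)^2e^{F(y)}\,dy}, \tag{11}
$$
where $u$ ranges over non-constant functions in $L^2(\pi)$.

Suppose first that $F=F_0$. The law of $Y$ given $\xi$ is then $(\alpha+1/h)$-strongly log-concave. For $1$-Lipschitz $u$, the Cauchy–Schwarz and Brascamp–Lieb inequalities give
$$
\big\|\nabla_\xi\mathbb E[u(Y)\mid\xi]\big\|=\frac{\|\mathrm{Cov}(u(Y),Y\mid\xi)\|}{h}\le\frac1{1+\alpha h}.
$$
Thus $\mathcal K$ shrinks Lipschitz constants by the factor $(1+\alpha h)^{-1}$. If $u$ also has mean zero, then $\|\mathcal K^ku\|_2\le D(1+\alpha h)^{-k}$ for all $k$. The spectral measure of $u$ is therefore supported in $[0,(1+\alpha h)^{-1}]$. Lipschitz functions are dense, so the gap is at least $\alpha h/(1+\alpha h)$.

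Replacing $F_0$ by $F$ changes the numerator and the denominator of (11) by factors of at most $e^A$ each. In general, therefore,
$$
\omega\ge e^{-2A}\frac{\alpha h}{1+\alpha h}.
$$

Let $\kappa_k(y,\cdot)$ be the density with respect to $\pi$ after $k$ steps from $y$. Jensen's inequality and a Gaussian integral give
$$
\kappa_1(y,y')=\int\frac{\gamma_h(\xi-y)\gamma_h(\xi-y')}{\int\gamma_h(\xi-z)\pi(z)\,dz}\,d\xi
\le\int e^{\langle y-z,\,y'-z\rangle/h}\,\pi(z)\,dz\le e^{D^2/h}.
$$
Hence $\|\kappa_1(y,\cdot)-1\|_2^2\le e^{D^2/h}$. By symmetry of $\kappa_1$,
$$
|\kappa_J(y,y')-1|=\big|\big\langle\kappa_1(y,\cdot)-1,\ \mathcal K^{J-2}(\kappa_1(y',\cdot)-1)\big\rangle_\pi\big|\le e^{D^2/h-(J-2)\omega}\le\frac1e .
$$
This proves Part 2.

*Part 3.* Let $\pi_0\propto e^{F_0}$. The output density is at most $e^{1+2A}\pi_0$. By Lemma A.1 and Markov's inequality,
$$
\Pr\big(\max F_0-F_0(Y)>t\big)\le e^{1+2A}\,2^d\,e^{-t/2}.
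$$
Take $t=2d+2+4A+2\log(1/\delta)$, and add $2A$ to pass from $F_0$ to $F$. ∎

**Proof of Theorem 3.2.** Fix a penalty $\lambda$. Run the local search with the parameters of Lemma A.6 for
$$
A=\eta+1,\qquad\alpha=\lambda/2,\qquad G=3bD .
$$

*The attack problem stays nearly concave.* Call a continuous function $U$ *regular* if $\beta\|U-H\|_\infty\le A$ for some smooth $H$ satisfying (5). In that case, consider
$$
F_0(y)=\beta H(y)-\tfrac b2\|y-x\|^2 .
$$
It is $2bD$-Lipschitz, and it is strongly concave with parameter
$$
b-\frac{\beta b}{\beta+1}=\frac b{\beta+1}\ge\frac\lambda2 .
$$
So Lemma A.6 applies to the attack on a regular $U$ at every $x\in\Omega$. It also applies with the doubled penalty of Section 4, where the Lipschitz constant is at most $3bD$.

The constant $U^{(0)}$ is regular. Suppose that $U^{(t-1)}$ is regular. Integrating Part 2 of Lemma A.6 over $x\sim P$ gives $|\log\widehat Q_t-\log Q_{U^{(t-1)}}|\le1$. Together with (F) and (4), this gives
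$$
\|U^{(t)}-\mathcal TU^{(t-1)}\|_\infty\le\frac A{\beta+1}. \tag{12}
$$
By Lemma A.2, the function $\mathcal TU^{(t-1)}$ satisfies (5). Hence $U^{(t)}$ is regular, and by induction so are all iterates.

*Part (a).* By (12) and Lemma A.2,
$$
\|U^{(t)}-U^*\|_\infty\le\frac\beta{\beta+1}\|U^{(t-1)}-U^*\|_\infty+\frac A{\beta+1}.
$$
Iterating gives
$$
\|U^{(T)}-U^*\|_\infty\le A+\lambda D^2e^{-T/(\beta+1)}\le\eta+2 .
$$
Consequently,
$$
C_\epsilon(x)\le\log m+\eta+2+\min_jc^*_{j,\epsilon}(x),
$$
and Proposition A.3 gives (3). The remaining inequalities follow from (2), Jensen's inequality and an infimum over $p$.

*Part (b).* We have $1/(\alpha h)=18d\beta bD^2$ and $D^2/h=9d(bD^2)^2$. For both grids, $m$, $\beta$ and $bD^2$ are bounded by polynomials in $d$ and $D/\epsilon_0$. One evaluation of $U^{(t)}$ takes at most $T$ likelihood evaluations. The first claim now follows from Lemma A.6.

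For the one-radius grid, the $j$-th penalty has $\beta=dn^2/j^2\le2d^2/j^2$. Summing $T$ over $j$ gives the second claim.

*Part (c).* Apply Part 3 of Lemma A.6 to each $U_j$ with failure probability $\delta/m$, and divide by $\beta\ge d$. Each $c_{j,\epsilon}(x)$ is then underestimated by at most the stated amount. This holds for all $\epsilon$ at once, since $\epsilon$ enters each maximization only as an additive constant. The map $(c_j)\mapsto-\log\frac1m\sum_je^{-c_j}$ is monotone and commutes with adding a constant, so the same bound holds for $C_\epsilon(x)$. ∎

### A.5 Proof of Corollary 3.3

The first claim follows from $q^{\rm hyb}\ge p_0/2$. Likewise, $q^{\rm hyb}\ge\bar q/2$ gives $L_\epsilon(q^{\rm hyb},x)\le C_\epsilon(x)+\log2$.

For any model $p$, the function $u=C_\epsilon-L_\epsilon(p,\cdot)$ is bounded above. The Donsker–Varadhan inequality and (3) give
$$
\mathbb E_{P'}u\le\mathrm{KL}(P'\|P)+\log\mathbb E_Pe^u\le\mathrm{KL}(P'\|P)+\log\Lambda .
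$$
Taking the infimum of $\mathbb E_{P'}L_\epsilon(p,X)$ over $p$ finishes the proof. ∎

### A.6 Proof of Theorem 4.1

Let $x,z\in\Omega$ with $\|z-x\|\le\epsilon$. Choosing $y=x$ in the definition of $s_j$ gives $s_j(z)\ge U_j(x)$. The inequality $\|y-x\|^2\le2\|y-z\|^2+2\epsilon^2$ gives $s_j(z)\le c_{j,2\epsilon}(x)$. Hence
$$
-\log\bar q(x)\le S(z)\le C_{2\epsilon}(x). \tag{13}
$$
Let $R^+=\{u\in\Omega:B_\epsilon(u)\cap R\ne\emptyset\}$, which has positive volume. Set $\theta=\log(\Lambda|R^+|/\delta)$. The set $\widehat R=\{S\le\theta\}$ is closed, because $S$ is continuous.

If $B_\epsilon(u)$ meets $\widehat R$, then $\bar q(u)\ge e^{-\theta}$ by (13). The set of such $u$ has volume at most $e^\theta$. This proves the bound on $\mathrm{fool}(\widehat R)$.

Let $p$ be uniform on $R^+$, and suppose that $B_\epsilon(x)\subset R$. For any $u\in B_{2\epsilon}(x)$, the midpoint of $x$ and $u$ lies in $R$, so $u\in R^+$. Thus $L_{2\epsilon}(p,x)=\log|R^+|$. By (3) and Markov's inequality,
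$$
P\big(B_\epsilon(X)\subset R\ \text{ and }\ C_{2\epsilon}(X)>\theta\big)\le\delta .
$$
Whenever $C_{2\epsilon}(x)\le\theta$, inequality (13) gives $B_\epsilon(x)\subset\widehat R$. Therefore $\mathrm{miss}(\widehat R)\le\mathrm{miss}(R)+\delta$. ∎
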